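# DIMENSION-FREE LINEAR CONVERGENCE FOR CONVEX FUNCTIONS WHOSE SET OF MINIMIZERS HAS SMALL CODIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for the linear convergence of first-order methods usually involve either a condition number or the number of variables. We show that a large set of minimizers can replace both. Let a convex function attain its minimum on a disc of codimension $r$ and radius $\rho$, whose center is within distance $R$ of the starting point and whose orientation is unknown. Then $O(1+R^2/\rho^2+r\log(G\rho/\epsilon))$ subgradient evaluations suffice to reach accuracy $\epsilon\le G\rho$, where $G$ is a local Lipschitz constant. No smoothness or growth condition is needed, and the dimension does not appear. For high dimension and accuracy and $R^2/\rho^2\ge\max\{9,r\}$, this bound is optimal among deterministic methods, even for convex quadratic splines. It is attained by a cutting plane method with Gaussian centroids. An explicit variable metric method satisfies a weaker bound that is still dimension-free. For restricted strongly convex functions with a Lipschitz-continuous, strongly semismooth gradient, a variant that is given $r$ and the Lipschitz constant of the gradient eventually converges $O(r+1)$-step quadratically. This needs neither a Hessian, nor an isolated minimizer, nor strict complementarity. For the duals of regularized Basis Pursuit and nuclear norm minimization, a constraint qualification bounds $r$ by the number of degrees of freedom of the primal solution.

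**Key words.** linear convergence, oracle complexity, nonisolated minimizers, cutting planes, variable metric, restricted strong convexity, quadratic splines

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be convex, and suppose that its set of minimizers $X_f$ is not empty. We want to approximate

$$f_{min}:=\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

to accuracy $\epsilon$ with few *evaluations*, each of which returns the value of $f$ and one subgradient at one point.

There are two classical ways to obtain a bound proportional to $\log(1/\epsilon)$. The center of gravity method [16, 20] works for every convex function, and the factor in front of the logarithm is $O(n)$. Descent methods avoid the dimension but need a condition number $L/\nu$, where $L$ is a Lipschitz constant of $\nabla f$ and $\nu$ is a constant of strong convexity or of restricted strong convexity. See [26] for gradient methods, [18] for accelerated methods, and [7, 23] for BFGS and conjugate gradients (CG). Restricted strong convexity allows $X_f$ to be large, but these global bounds gain nothing from its size.

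A local result of Schöpfer [23, Theorem 3.16] indicates that there is something to gain. If $f$ is restricted strongly convex and twice continuously differentiable, then restarted CG_DESCENT converges $r$-step superlinearly, where $r$ only has to bound the rank of the Hessian at the limit point. In that setting the rank equals

$$\hat r:=n-\dim X_f .$$

The number $\hat r$ makes sense for every convex function. We may therefore ask whether it can take the place of $n$ from the first iteration on, and without a Hessian. The difficulty is that $f$ need not be a function of $\hat r$ variables. Its subgradients may span $\mathbb R^n$, even in every neighborhood of a minimizer, and the affine hull of $X_f$ is unknown.

Here we answer this question. Suppose that $X_f$ contains a disc of codimension at most $r$ and radius $\rho$, with center within distance $R$ of the starting point. We prove that accuracy $\epsilon\le G\rho$ is reached after at most

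$$1+6\,\frac{R^2}{\rho^2}+3r\log\frac{G\rho}{\epsilon}\tag{1.2}$$

evaluations, where $G$ is a Lipschitz constant of $f$ near the disc (Corollary 3.2). For $n\ge R^2/\rho^2\ge\max\{9,r\}$ and $\epsilon\le G\rho/16$, no deterministic method improves on (1.2) by more than an absolute factor (Theorem 3.5).

For comparison, the subgradient method gives a dimension-free bound of order $\epsilon^{-2}$. The usual volume argument gives (1.2) with a term of order $n\log(1+R/\rho)$ in place of $R^2/\rho^2$. The two extreme cases of (1.2) are classical: $r=0$ corresponds to the perceptron bound [21], and $r=n$ to the center of gravity method. We are not aware of an earlier bound for $0<r\ll n$ that is logarithmic in $1/\epsilon$ and free of both the dimension and any growth constant.

The method behind (1.2) cuts through the centroid of a Gaussian measure restricted to the current polyhedron. Such centroids are known in learning theory as Bayes points [10], and shifted Gaussian measures are used there to prove margin bounds [14]. Our main step is to bound the measure of the polyhedron from below in terms of the number of its facets instead of its dimension. For this we use Šidák's inequality, as is done in discrepancy theory [9]. Since centroids are expensive, we also give a variable metric method which needs only linear algebra. With $\omega=R/\rho\ge1$ it takes $O((r+\omega)(\omega+r\log(3GR/\epsilon)))$ evaluations (Theorem 3.4). It is related to space dilation [24] and to the second-order perceptron [2].

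We then return to the local question. Known superlinear results for degenerate problems mostly concern Newton-type methods, which use second derivatives and additional structure, see e.g. [5, 11, 15]. The subgradient method of Charisopoulos and Davis [3] applies to sharp functions. It needs the optimal value, a semismoothness estimate that is uniform along the solution set, and up to $n$ evaluations per cycle. For restricted strongly convex functions with a Lipschitz-continuous, strongly semismooth gradient, we show that eventually $18(r+1)$ evaluations suffice to square the error, for any given $r\ge\hat r$ (Theorem 3.10). The optimal value is not needed, and no uniformity along $X_f$ is assumed. Unlike (1.2) this result is asymptotic, and the time at which the quadratic phase begins may depend on $n$.

Sets of minimizers with small codimension arise from problems

$$\min_{y\in\mathbb R^m}h(y)\quad s.t.\quad Ay=b,\tag{1.3}$$

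where $0\ne A\in\mathbb R^{n\times m}$, $b\in\mathcal R(A)$, and $h:\mathbb R^m\to\mathbb R$ is strongly convex with modulus $\alpha$. The dual problem is (1.1) with $f(x)=h^*(A^Tx)-\langle b,x\rangle$. A sparse or low rank solution $\hat y$ of (1.3) typically has many Lagrange multipliers, while $f$ need not be twice differentiable at all of them. Linear convergence for such duals was proven in [13, 23] by establishing restricted strong convexity. We obtain bounds in which its constant does not occur.

Section 2 collects the properties of $X_f$ that we need and verifies them for the dual of (1.3). Section 3 contains the methods, their analysis and the lower bound.

## 2. Sets of minimizers with small codimension.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $B_\rho(x)$ for a closed ball, and $\Pi_U$ for the orthogonal projection onto a closed convex set $U$. Furthermore $\|x\|_B^2:=\langle x,Bx\rangle$ and $\log^+t:=\max\{\log t,0\}$. A starting point $x_0$ is fixed throughout.

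**Definition 2.1.** *The set $X_f$ is* $(r,\rho,R)$-thick *if there are a point $x^\circ$ with $\|x^\circ-x_0\|\le R$ and a subspace $U$ of codimension at most $r$ such that $X_f$ contains the disc $x^\circ+(U\cap B_\rho(0))$. We then put $V:=U^\perp$ and $\omega:=R/\rho$.*

Taking $x^\circ$ in the relative interior shows that $X_f$ is always $(\hat r,\rho,R)$-thick for some $\rho,R>0$. None of our methods knows $x^\circ$ or $U$.

**Lemma 2.2.**

(a) *Let $T$ be symmetric positive definite and $f\le\ell$ on the ellipsoid $x^\circ+TB_1(0)$. If $f(y)\ge\ell$ and $g\in\partial f(y)$, then*

$$\langle g,y-x^\circ\rangle\ge\|Tg\|.\tag{2.1}$$

(b) *Let $X_f$ be $(r,\rho,R)$-thick, $0<\delta\le\rho$ and $E_\delta:=x^\circ+(\rho\Pi_U+\delta\Pi_V)B_1(0)$. If $G$ is a Lipschitz constant of $f$ on $B_\rho(x^\circ)$, then $f\le f_{min}+G\delta$ on $E_\delta$. If $\nabla f$ is Lipschitz-continuous with constant $L$, then $f\le f_{min}+L\delta^2/2$ on $E_\delta$.*

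*Proof.* For $\|\xi\|\le1$ we have $\langle g,x^\circ+T\xi-y\rangle\le f(x^\circ+T\xi)-f(y)\le0$. Maximizing over $\xi$ gives (a). The set $E_\delta$ lies in $B_\rho(x^\circ)$, and each of its points is within distance $\delta$ of the disc. This gives (b). □

Every finite convex function has such a constant $G$. The following stronger assumption is used only in subsection 3.4.

**Assumption 2.3.** *The gradient of $f$ is Lipschitz-continuous with constant $L$, and:*

(i) *$f$ is restricted strongly convex on a level set, i.e. there are $c,\nu>0$ with*
$$\langle\nabla f(x),x-\Pi_{X_f}(x)\rangle\ge\nu\operatorname{dist}(x,X_f)^2\quad\text{whenever } f(x)\le f_{min}+c.$$

(ii) *For each $\hat x\in X_f$ there is a positively homogeneous map $D$ with $\nabla f(\hat x+d)=D(d)+O(\|d\|^2)$ as $d\to0$. The constant may depend on $\hat x$.*

Condition (ii) holds, with the directional derivative as $D$, if $\nabla f$ is strongly semismooth [8, section 7.4]. This covers functions with a Lipschitz-continuous Hessian. It also covers *convex quadratic splines*, which are the differentiable convex functions that are quadratic on each of finitely many polyhedra covering $\mathbb R^n$. Splines satisfy (i) as well [23, Example 2.7].

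**Lemma 2.4.** *Under Assumption 2.3 there is $s_*>0$ such that*

$$\nu\operatorname{dist}(x,X_f)\le\|\nabla f(x)\|\quad\text{whenever }\|\nabla f(x)\|<s_*.\tag{2.2}$$

*Moreover, for each $\hat x\in X_f$ we have, as $y\to\hat x$,*

$$\langle\nabla f(y),y-\hat x\rangle-2\big(f(y)-f_{min}\big)=O(\|y-\hat x\|^3).\tag{2.3}$$

*Proof.* On the level set in (i), inequality (2.2) follows from the Cauchy–Schwarz inequality. For $x$ outside of it, let $x'$ be the point between $\Pi_{X_f}(x)$ and $x$ with $f(x')=f_{min}+c$. It has the same projection as $x$, and the slope of $f$ is nondecreasing along the segment. Hence $\|\nabla f(x)\|\ge\nu\operatorname{dist}(x',X_f)\ge\nu\sqrt{2c/L}=:s_*$.

With $d=y-\hat x$, condition (ii) gives $\langle\nabla f(y),d\rangle=\langle D(d),d\rangle+O(\|d\|^3)$ and

$$f(y)-f_{min}=\int_0^1\langle\nabla f(\hat x+td),d\rangle\,dt=\tfrac12\langle D(d),d\rangle+O(\|d\|^3).$$

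This proves (2.3). □

### 2.1. Duals to linearly constrained optimization problems.

Let $\hat y$ solve (1.3) and let $f$ be the dual objective function. Then $\nabla f(x)=A\nabla h^*(A^Tx)-b$ is Lipschitz-continuous with constant $\|A\|^2/\alpha$, see [22, Proposition 12.60], and

$$X_f=\{x\mid A^Tx\in\partial h(\hat y)\}.$$

We use the constraint qualification of [23],

$$\operatorname{rint}\big(\partial h(\hat y)\big)\cap\mathcal R(A^T)\ne\emptyset.\tag{2.4}$$

**Lemma 2.5.** *Assume (2.4), and let $W$ be the subspace parallel to the affine hull of $\partial h(\hat y)$. Choose $x^\circ$ and $\rho_0>0$ with $A^Tx^\circ+(W\cap B_{\rho_0}(0))\subset\partial h(\hat y)$. Then $X_f$ is $(r,\rho,R)$-thick with $r=m-\dim W$, $\rho=\rho_0/\|A\|$ and any $R\ge\|x^\circ-x_0\|$.*

*Proof.* The subspace $U=\{u\mid A^Tu\in W\}$ has codimension at most $m-\dim W$. For $u\in U$ with $\|u\|\le\rho$ we have $A^T(x^\circ+u)\in\partial h(\hat y)$. □

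**Example 2.6.**

(a) *Regularized Basis Pursuit*, $h(y)=\frac12\|y\|^2+\tau\|y\|_1$. Let the columns $a_j$ of $A$ have norm one, and let $\hat y$ have support $S$ of size $s$. Suppose that some $x^\circ\in X_f$ satisfies $|\langle a_j,x^\circ\rangle|\le(1-\theta)\tau$ for all $j\notin S$, where $\theta>0$. With $U=\mathcal N(A_S^T)$ we can take $r=s$ and $\rho=\theta\tau$.

The ratio $\omega$ can also be independent of $m$ and $n$. For instance, let $|\langle a_i,a_j\rangle|\le1/(5s)$ for $i\ne j$, let $\tau\ge\|\hat y\|_\infty$ and $x_0=0$. The inverse of $A_S^TA_S$ then has row sum norm and spectral norm at most $5/4$. The point $x^\circ=A_S(A_S^TA_S)^{-1}(\hat y_S+\tau\operatorname{sign}\hat y_S)$ is therefore admissible with $\theta=1/2$, and $\|x^\circ\|^2\le5\tau^2s$. Hence we can take $\omega^2=20s$.

(b) *Regularized nuclear norm minimization*, $h(Y)=\frac12\|Y\|_F^2+\tau\|Y\|_*$ on $\mathbb R^{m_1\times m_2}$. If the solution has rank $q$, then $\dim W=(m_1-q)(m_2-q)$. Under (2.4) we can take $r=q(m_1+m_2-q)$.

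Assumption 2.3 always holds in (a), since $f$ is a spline. In (b), condition (i) follows from (2.4) by [23, Theorem 2.12], and (ii) holds because singular value shrinkage is strongly semismooth [6].

## 3. Methods with dimension-free rates.

The methods below are not monotone, and their output is the best point evaluated so far. We may assume that no evaluated point is a minimizer, since the problem is solved once this happens. In particular all evaluated subgradients are nonzero.

### 3.1. The Gaussian centroid method.

An evaluation at $y$ with subgradient $g$ defines the *cut*

$$H(y):=\{x\mid\langle g,x-y\rangle\le0\}\supset X_f.$$

Fix $\sigma>0$, and let $\mu$ be the Gaussian measure with mean $x_0$ and covariance $\sigma^2I$. Starting with $C_0=\mathbb R^n$ we set

$$x_k:=\frac1{\mu(C_k)}\int_{C_k}x\,d\mu(x),\qquad C_{k+1}:=C_k\cap H(x_k)\cap H(x_k').\tag{3.1}$$

Here $x_k'$ is an optional additional point, which may be chosen in any way. We use it only in subsection 3.4. Elsewhere the cut $H(x'_k)$ is omitted, so that an iteration costs one evaluation. Each $C_k$ contains a neighborhood of every minimizer, and thus $\mu(C_k)>0$.

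We need two known inequalities.

* **Grünbaum's inequality** for log-concave densities [17, Lemma 5.12]. A closed halfspace that contains the centroid of a log-concave probability density has probability at least $1/e$.
* **Šidák's inequality** [25]. If $\mu_0$ is the standard Gaussian measure on $\mathbb R^n$ and $Z_j=\{\xi\mid|\langle v_j,\xi\rangle|\le c_j\}$ are finitely many symmetric slabs, then $\mu_0(\bigcap_jZ_j)\ge\prod_j\mu_0(Z_j)$.

We state the main estimate for an arbitrary ellipsoid in a level set. It thus also applies when $f$ is only nearly constant in most directions.

**Theorem 3.1.** *Let $f\le\ell$ on an ellipsoid with semiaxes $\rho_1,\dots,\rho_n>0$ and center $x^\circ$, where $\|x^\circ-x_0\|\le R$. If $f>\ell$ at all points evaluated in the first $N$ iterations of (3.1), then*

$$N\le\frac{3R^2}{2\sigma^2}+3\sum_{i=1}^n\log^+\frac{2\sigma}{\rho_i}.\tag{3.2}$$

*Proof.* Replacing $\rho_i$ by $\min\{\rho_i,2\sigma\}$ shrinks the ellipsoid and does not change (3.2). So we may write the ellipsoid as $x^\circ+TB_1(0)$ with $T$ symmetric and $0\prec T\preceq2\sigma I$.

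The restriction of $\mu$ to $C_k$ is log-concave. Grünbaum's inequality, applied to the halfspace removed by $H(x_k)$, gives

$$\mu(C_N)\le(1-1/e)^N.\tag{3.3}$$

For a lower bound, let $(y_j,g_j)$ be the at most $2N$ evaluated points and subgradients, and put

$$Z:=\{\xi\mid|\langle Tg_j,\xi\rangle|\le2\|Tg_j\|\text{ for all }j\}.$$

For $\xi\in Z$, inequality (2.1) yields $\langle g_j,x^\circ+\frac12T\xi-y_j\rangle\le0$. Hence $x^\circ+\frac12TZ\subset C_N$. Each slab in the definition of $Z$ has standard Gaussian measure $p>0.954$, whatever the dimension. By Šidák's inequality we have $\mu_0(Z)\ge p^{2N}$.

Let $d=x^\circ-x_0$. Substituting $x=x^\circ+\frac12T\xi$ and using $\|\frac12T\xi\|\le\sigma\|\xi\|$, we get

$$\begin{aligned}\mu(C_N)&\ge\det\Big(\frac T{2\sigma}\Big)(2\pi)^{-n/2}\int_Z\exp\Big(-\frac{\|d+\frac12T\xi\|^2}{2\sigma^2}\Big)d\xi\\&\ge\det\Big(\frac T{2\sigma}\Big)e^{-R^2/(2\sigma^2)}\int_Z\exp\Big(-\frac{\langle d,T\xi\rangle}{2\sigma^2}\Big)d\mu_0(\xi).\end{aligned}$$

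Since $Z=-Z$, the exponential function in the last integral may be replaced by the hyperbolic cosine. The integral is therefore at least $\mu_0(Z)$. Comparison with (3.3) gives

$$N\log\frac{p^2}{1-1/e}\le\frac{R^2}{2\sigma^2}+\sum_{i=1}^n\log\frac{2\sigma}{\rho_i}.$$

The logarithm on the left exceeds $0.36$, and (3.2) follows. □

**Corollary 3.2.** *Let $X_f$ be $(r,\rho,R)$-thick, let $G$ be a Lipschitz constant of $f$ on $B_\rho(x^\circ)$, and choose $\sigma=\rho/2$. For every $0<\epsilon\le G\rho$, method (3.1) evaluates a point with $f-f_{min}\le\epsilon$ within*

$$1+6\omega^2+3r\log(G\rho/\epsilon)$$

*iterations.*

*Proof.* Apply Theorem 3.1 to $E_\delta$ with $\delta=\epsilon/G$. The semiaxes of length $\rho$ contribute nothing to (3.2), and there are at most $r$ others. □

**Remark 3.3.**

(a) The method does not use $r$, $R$, $G$ or $\epsilon$. If $R$ is known instead of $\rho$, run it afresh with $\sigma=R/\sqrt K$ for $2K+1$ iterations, where $K=1,2,4,\dots$. By (3.2) a run succeeds once $K\ge\max\{4\omega^2,6r\log(G\rho/\epsilon)\}$. The total cost changes only by an absolute factor.

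(b) By symmetry $x_k-x_0$ lies in the span of the previous subgradients. So the integral in (3.1) reduces to dimension at most $2k$. Theorem 3.1 needs only $\mu(C_{k+1})\le0.65\,\mu(C_k)$, which leaves room to approximate the centroid by sampling, cf. [1, 17].

### 3.2. A variable metric method.

Choose $R,\gamma>0$, and let $\beta:=1/(2R^2)$ and $B_0:=\beta I$. With $g_k\in\partial f(x_k)$ and $p_k:=g_k/\|g_k\|_{B_k^{-1}}$ we iterate

$$\begin{aligned}B_{k+1}&=\frac{B_k+\gamma\,p_kp_k^T+2\gamma^2B_0}{1+2\gamma^2},\\ x_{k+1}&=x_k-\frac\gamma{1+2\gamma^2}\,B_{k+1}^{-1}\big(p_k+2\gamma B_0(x_k-x_0)\big).\end{aligned}\tag{3.4}$$

The ellipsoid method expands in all directions in which it does not cut. The terms with $B_0$ prevent this, since

$$B_k=\beta I+S_k,\qquad S_0=0,\qquad S_{k+1}=\frac{S_k+\gamma p_kp_k^T}{1+2\gamma^2}.\tag{3.5}$$

In an orthonormal basis of the span of the subgradients, the $k$-th iteration costs $O(nk+k^3)$ operations.

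**Theorem 3.4.** *Let $X_f$ be $(r,\rho,R)$-thick with $\rho\le R$, and let $0<\gamma\le1/(13(r+\omega))$. Let $0<\delta\le\rho$ and $f\le\ell$ on $E_\delta$. If the iterates (3.4) satisfy $f(x_k)>\ell$ for $0\le k<N$, then*

$$N\le\frac1\gamma\Big(3\omega+4r\log\frac{3R}\delta\Big).$$

*In particular this holds with $\ell=f_{min}+\epsilon$ and $\delta=\epsilon/G$ for $0<\epsilon\le G\rho$.*

*Proof.* Put $m_k:=\langle p_k,x_k-x^\circ\rangle$ and $\Phi_k:=\|x_k-x^\circ\|_{B_k}^2$. By (2.1) and the Cauchy–Schwarz inequality we have, for $k<N$,

$$\max\{\rho\|\Pi_Up_k\|,\ \delta\|p_k\|\}\le m_k\le\sqrt{\Phi_k}.\tag{3.6}$$

We first show by induction that

$$\Phi_k+\delta^2\|S_k\|\le1\qquad(0\le k\le N).\tag{3.7}$$

For $k=0$ this holds because $\Phi_0\le1/2$. Assume it for some $k<N$, so that $0\le m_k\le1$. With $m(x):=\langle p_k,x_k-x\rangle$ consider

$$q(x):=\|x-x_k\|_{B_k}^2+\gamma\,m(x)\big(m(x)-2\big)+\gamma^2\|x-x_0\|^2/R^2.$$

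Differentiation shows that $q(x)=\min q+(1+2\gamma^2)\|x-x_{k+1}\|^2_{B_{k+1}}$. Furthermore $q(x)\ge m(x)^2-2\gamma m(x)\ge-\gamma^2$ and $q(x^\circ)\le\Phi_k-\gamma m_k+\gamma^2$. Hence

$$(1+2\gamma^2)\Phi_{k+1}\le\Phi_k-\gamma m_k+2\gamma^2.\tag{3.8}$$

By (3.5) and (3.6) we also have $(1+2\gamma^2)\delta^2\|S_{k+1}\|\le\delta^2\|S_k\|+\gamma m_k$. Adding both inequalities proves (3.7). Summing (3.8) now gives

$$\gamma\sum_{k<N}m_k\le\tfrac12+2\gamma^2N.\tag{3.9}$$

Next we follow the determinant in continuous time. Let $a:=\log(1+2\gamma^2)\le2\gamma^2$, and for $t\ge0$ put

$$S(t):=\gamma\sum_{0\le k<\min\{t,N\}}e^{-a(t-k)}p_kp_k^T,\qquad B(t):=\beta I+S(t).$$

Then $B(k)=B_k$ for $k\le N$. The function $\log\det(B(t)/\beta)$ vanishes at $0$ and tends to $0$ as $t\to\infty$. It jumps by $\log(1+\gamma)$ at $t=0,\dots,N-1$, and elsewhere its derivative is $-a\operatorname{tr}(B^{-1}S)$. Therefore

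$$N\log(1+\gamma)=a\int_0^\infty\operatorname{tr}(\Pi_VB^{-1}S)\,dt+a\int_0^\infty\operatorname{tr}(\Pi_UB^{-1}S)\,dt.\tag{3.10}$$

The matrix $B^{-1}S$ is symmetric positive semidefinite with norm at most $\min\{1,\|S\|/\beta\}$. For $t\ge N$, (3.7) gives $\|S(t)\|/\beta\le(2R^2/\delta^2)e^{-a(t-N)}$. Since $\dim V\le r$, the first term on the right of (3.10) is at most

$$arN+r\Big(1+\log\frac{2R^2}{\delta^2}\Big)\le2\gamma^2rN+2r\log\frac{3R}\delta.$$

For $t>k$ we have $B(t)\succeq e^{-a(t-k)}B_k$, and thus

$$\|B(t)^{-1}p_k\|\le\beta^{-1/2}\|p_k\|_{B(t)^{-1}}\le\sqrt2R\,e^{a(t-k)/2}.$$

Together with (3.6) this yields

$$\operatorname{tr}(\Pi_UB^{-1}S)=\gamma\sum_ke^{-a(t-k)}\langle\Pi_Up_k,B^{-1}p_k\rangle\le\sqrt2\,\omega\gamma\sum_ke^{-a(t-k)/2}m_k,$$

where the sums run over $0\le k<\min\{t,N\}$. By (3.9) the second term in (3.10) is at most $\sqrt2\,\omega+4\sqrt2\,\omega\gamma^2N$. Using $\log(1+\gamma)\ge\gamma-\gamma^2/2$ we arrive at

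$$N\Big(\gamma-\gamma^2\big(\tfrac12+2r+4\sqrt2\,\omega\big)\Big)\le\sqrt2\,\omega+2r\log\frac{3R}\delta.$$

Since $\omega\ge1$, the restriction on $\gamma$ makes the left side at least $N\gamma/2$. □

### 3.3. A matching lower bound.

Both terms in (1.2) are necessary. The construction follows the resisting oracles of Nemirovsky and Yudin [19]. We give the details because we must control the set of minimizers. We normalize $G=1$ and $x_0=0$.

**Theorem 3.5.** *Let $\omega=R/\rho$ satisfy $n\ge\omega^2\ge\max\{9,r\}$, and let $0<\epsilon\le\rho/16$. For every deterministic method that accesses $f$ only through evaluations there is a convex quadratic spline $f$, with Lipschitz constant $1$ and $(r,\rho,R)$-thick $X_f$, on which the method needs more than*

$$\max\Big\{\frac{\omega^2}{18},\ \frac r9\log\frac\rho\epsilon\Big\}$$

*evaluations to evaluate a point with $f-f_{min}\le\epsilon$.*

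*Proof.* Take integers $1\le d\le n$ and $P\ge1$ and a number $w>0$ with $64^{1-P}w/4>\epsilon$. Write $|x|_\infty:=\max_{i\le d}|x_i|$, $w_p:=4^{-p}w$ and $a_p:=16^{-p}$, and fix $\frac12>c_1>\dots>c_d>\frac14$. We build a maximum $F$ of $1$-Lipschitz polyhedral functions, starting with the zero function and the point $z^0=0$.

There are phases $p=0,\dots,P-1$ of $d$ evaluations each. At the start of phase $p$ we add the piece

$$\tfrac12a_p\big(|x-z^p|_\infty-w_p\big).$$

Let $y$ be the $j$-th point requested in this phase. Among the indices $i\le d$ not yet used in the phase, choose one that maximizes $|y_i-z_i^p|$, and choose $\varsigma_i=\pm1$ with $\varsigma_i(y_i-z^p_i)\ge0$. Add the piece

$$a_p\big(\varsigma_i(x_i-z_i^p)+c_jw_p\big).$$

Let $F_y$ be the maximum of all pieces so far. We answer with the value and gradient at $y$ of the Moreau envelope $\min_u\{F_y(u)+\|u-\cdot\|^2/(2\lambda)\}$, where $\lambda>0$ is specified below. At the end of the phase we put $z^{p+1}:=z^p-\frac34w_p\sum_{i\le d}\varsigma_ie_i$.

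The sets $K_p:=\{x\mid|x-z^p|_\infty\le w_p\}$ are nested, and the pieces of phase $p$ are nonpositive on $K_{p+1}$. Hence the final function $F\ge0$ vanishes on $K_P$.

For a point $y$ requested in phase $p$ we have

$$F_y(y)\ge a_pM,\qquad M:=\max\{\tfrac12(|y-z^p|_\infty-w_p),\ \tfrac14w_p\}.$$

At $y$, later pieces of the same phase are at most $F_y(y)-a_pw_p(c_j-c_{j+1})$. Pieces of later phases are at most $\frac1{16}a_p(|y-z^p|_\infty+w_p)\le\frac{10}{16}a_pM$. So all later pieces stay below $F_y(y)$ by a margin $\Delta>0$ that is independent of the method, and $F=F_y$ on $B_{\Delta/2}(y)$.

The proximal point of a $1$-Lipschitz convex function is within distance $\lambda$ of the argument. For $\lambda<\Delta/2$, all answers are therefore those of the Moreau envelope $f$ of $F$. This is a $1$-Lipschitz convex quadratic spline with the same minimizers and minimum as $F$, and $f\ge F-\lambda/2$. For sufficiently small $\lambda$, fixed in advance, we get $f(y)\ge64^{1-P}w/4-\lambda/2>\epsilon$ at all $dP$ requested points.

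First choose $d=\lfloor\omega^2/9\rfloor$, $P=1$ and $w=4\rho$. Then $X_f\supset B_\rho(z^1)$ and $\|z^1\|=3\rho\sqrt d\le R$, while $dP\ge\omega^2/18$.

For $r\ge1$ choose instead $d=r$, $w=\rho$ and $P=\lceil\log_{64}(\rho/(4\epsilon))\rceil$. Then $X_f\supset z^P+\operatorname{span}\{e_{r+1},\dots,e_n\}$ and $\|z^P\|\le\rho\sqrt r\le R$. Since $\rho/\epsilon\ge16$, we have $dP\ge\frac r9\log(\rho/\epsilon)$. □

### 3.4. Quadratic convergence without a Hessian.

In this subsection Assumption 2.3 holds, and we are given $L$ and an integer $r\ge\hat r$. For the analysis let $U$ be the subspace parallel to the affine hull of $X_f$, and choose $x^\circ,\rho,R$ as in Definition 2.1. The parameter $\sigma>0$ is arbitrary.

Near a relative boundary point of $X_f$, gradients can have a large component in $U$. The next lemma shows that near a cluster point of the centroids this does not happen for any gradient that is *actually evaluated*.

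**Lemma 3.6.** *For any choice of the points $x_k'$ in (3.1), the sequence $x_k$ is bounded and its cluster points are minimizers. There is $\rho'>0$ such that, for every cluster point $\bar x$ and every evaluated point $y\in B_{\rho'/2}(\bar x)$,*

$$\|\Pi_U\nabla f(y)\|\le\frac2{\rho'}\,\|\nabla f(y)\|\operatorname{dist}(y,X_f).\tag{3.11}$$

*Proof.* Let $\psi$ be an affine function that is nonnegative on $C_k$, and let $\mathbb E$ denote the mean over $C_k$ with respect to $\mu$. Since $x^\circ\in C_k$, the integral of $\psi$ over $x^\circ+\lambda(C_k-x^\circ)$ is nondecreasing in $\lambda\in(0,1]$. Changing variables and differentiating at $\lambda=1$ gives

$$\mathbb E\Big[(n+1)\psi(x)-\psi(x^\circ)-\sigma^{-2}\psi(x)\langle x-x_0,x-x^\circ\rangle\Big]\ge0.$$

Note that $\langle x-x_0,x-x^\circ\rangle\ge\|x-\frac12(x_0+x^\circ)\|^2-R^2/4$. For $\psi=1$ we obtain $\|x_k-\frac12(x_0+x^\circ)\|^2\le n\sigma^2+R^2/4$, so the sequence is bounded. For general $\psi$ we obtain

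$$\psi(x^\circ)\le(1+1/\kappa)\,\psi(x_k),\qquad1/\kappa:=n+R^2/(4\sigma^2).$$

Applied to the inequalities defining $C_k$, this shows $x_k+\kappa(x_k-x^\circ)\in C_k$.

Let $\bar x$ be a cluster point. Then $\bar x+\kappa(\bar x-x^\circ)$ belongs to $C_\infty:=\bigcap_kC_k$, and in particular to every $H(x_k)$. Passing to the limit gives $\langle\nabla f(\bar x),\bar x-x^\circ\rangle\le0$. Hence $f(\bar x)\le f(x^\circ)$, i.e. $\bar x\in X_f$.

The convex set $C_\infty$ also contains the disc around $x^\circ$. Therefore it contains $\bar x+(U\cap B_{\rho'}(0))$ with $\rho':=\kappa\rho/(1+\kappa)$. For an evaluated point $y$ with gradient $g$, the inclusion $C_\infty\subset H(y)$ yields

$$\rho'\|\Pi_Ug\|\le\langle g,y-\bar x\rangle\le\|\Pi_Ug\|\,\|y-\bar x\|+\|g\|\,\|\Pi_V(y-\bar x)\|.$$

Since $\|\Pi_V(y-\bar x)\|\le\operatorname{dist}(y,X_f)$, inequality (3.11) follows. □

We now describe a local procedure which supplies the points $x_k'$. By (2.3) each evaluation gives an approximate linear equation for the unknown pair $(\hat x,f_{min})$. This use of Euler's identity goes back to Jacobson and Oksman [12]. We always select a solution with the lowest predicted value. This rule and the determinant estimate in Lemma 3.8 are borrowed from linear bandit problems [4].

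A **cycle** starts at a point $z$ with $s:=\|\nabla f(z)\|\le1/8$. It uses

$$t:=s\log(1/s),\qquad\eta:=s^3\log^4(1/s),\qquad\zeta:=s^{13/5},\qquad J:=3(r+1).$$

After the points $y_1,\dots,y_{j-1}$ of the cycle have been evaluated, put

$$\begin{aligned}e_i(x,\ell)&:=\langle\nabla f(y_i),y_i-x\rangle-2\big(f(y_i)-\ell\big),\\ Q_j&:=\{(x,\ell)\mid\|x-z\|\le t,\ \ f(z)-st\le\ell\le f(z),\ \ |e_i(x,\ell)|\le\eta\text{ for }i<j\}.\end{aligned}$$

For $j=1,\dots,J$, let $(y_j,\ell_j)$ minimize $\ell$ over $Q_j$, and evaluate $f$ at $y_j$. The cycle ends as soon as one of the following tests, taken in this order, applies.

* **Success:** $\|\nabla f(y_j)\|\le s^{9/7}/8$. The next cycle starts at $y_j$.
* **Misfit:** $f(y_j)-\ell_j\le\zeta$ or $Q_{j+1}=\emptyset$. Take gradient steps with step length $1/L$ from $z$ until the gradient norm is at most $s/8$, and start the next cycle there.
* **Overflow:** $j=J$.

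A **run** starts at the latest centroid $x_k$. It takes gradient steps until the gradient norm is at most $1/8$, and then performs cycles. An overflow ends the run, and a new run begins. The **combined method** is (3.1), where $x_k'$ is the next point that this procedure evaluates.

Recall that gradient steps with step length $1/L$ drive the gradient to zero and never increase the distance to any minimizer. In particular each sequence of gradient steps above is finite. We denote the starting points of the cycles of a run by $z_i$ and their parameters by $s_i,t_i$.

**Lemma 3.7.** *Let $s_i$ be below a threshold that depends only on $f$. Then all points $y_j$ of cycle $i$, and all points $z$ and $y_j$ of later cycles of the run, lie in $B_{4t_i/3}(z_i)$. If cycle $i$ is a misfit, then all later starting points lie in $B_{t_i}(z_i)$.*

*Proof.* We always have $s_{i+1}\le s_i/8$, and thus $t_{i+1}\le t_i/4$. After a success $\|z_{i+1}-z_i\|\le t_i$. After a misfit with small $s_i$, (2.2) gives

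$$\|z_{i+1}-z_i\|\le2\operatorname{dist}(z_i,X_f)\le2s_i/\nu\le t_i/2.$$

Both assertions follow by summing the geometric series. □

**Lemma 3.8.** *There are only finitely many runs.*

*Proof.* Suppose otherwise. By Lemma 3.6, some runs start arbitrarily close to a cluster point $\bar x\in X_f$ of the centroids. By Lemma 3.7, in such a run all values $s$ are as small as we like, and all points $y_j$ lie in $B_{\rho'/2}(\bar x)$. We show that it cannot end with an overflow. The constants below are independent of the run and the cycle.

Consider a cycle that overflows. Write $g_j=\nabla f(y_j)$ and choose $(x^*,\ell^*)\in Q_{J+1}$. We have $\|g_j\|\le(1+L)t$, and $\operatorname{dist}(y_j,X_f)\le2t$ for small $s$. So (3.11) gives $\|\Pi_Ug_j\|=O(t^2)$. In the space $V\times\mathbb R$, whose dimension is at most $r+1$, define

$$u_j:=(-t\,\Pi_Vg_j,\ 2st),\qquad v_j:=\Big(\frac{\Pi_V(y_j-x^*)}t,\ \frac{\ell_j-\ell^*}{st}\Big).$$

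Then $\|u_j\|=O(t^2)$, $\|v_j\|^2\le5$, and

$$\langle u_i,v_j\rangle=e_i(y_j,\ell_j)-e_i(x^*,\ell^*)+O(t^3).$$

Note that $t^3=o(\eta)$ and $\eta=o(\zeta)$. Since no misfit occurred, $e_j(y_j,\ell_j)<-2\zeta$. For small $s$ it follows that

$$|\langle u_i,v_j\rangle|\le3\eta\quad(i<j),\qquad|\langle u_j,v_j\rangle|\ge\zeta.$$

Let $M_j:=\eta^2I+\sum_{i<j}u_iu_i^T$. Then $\|v_j\|_{M_j}^2\le9J\eta^2$, and by the Cauchy–Schwarz inequality

$$\frac{\det M_{j+1}}{\det M_j}=1+\|u_j\|^2_{M_j^{-1}}\ge\frac{\zeta^2}{9J\eta^2}.$$

On the other hand $\det M_{J+1}/\det M_1\le(1+O(t^4/\eta^2))^{r+1}$. Since $J=3(r+1)$, we conclude that

$$\Big(\frac{\zeta^2}{9J\eta^2}\Big)^3\le1+O\Big(\frac{t^4}{\eta^2}\Big).$$

The left side is a constant times $s^{-12/5}\log^{-24}(1/s)$, and the right side is $O(s^{-2})$. This is impossible for small $s$. □

**Lemma 3.9.** *In the last run the points $z_i$ converge to some $\hat x\in X_f$, and all but finitely many cycles are successes.*

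*Proof.* The last run has infinitely many cycles. By Lemma 3.7 the points $z_i$ form a Cauchy sequence, and the limit $\hat x$ is a minimizer because $s_i\to0$.

Suppose that cycle $i$ is a misfit, with $i$ large, and drop the index. Lemma 3.7 gives $\|z-\hat x\|\le t$, and hence $f(z)-f_{min}\le st$ by convexity. All points $y_j$ of the cycle are within $2t$ of $\hat x$. So (2.3), applied at this single minimizer, gives $|e_j(\hat x,f_{min})|=O(t^3)$, which is at most $\eta$.

Thus $(\hat x,f_{min})$ belongs to every $Q_j$. These sets are nonempty, and $\ell_j\le f_{min}$. The misfit then means that $f(y_j)-f_{min}\le\zeta$ at the last point of the cycle. For small $s$ this implies

$$\|\nabla f(y_j)\|\le\sqrt{2L\zeta}=\sqrt{2L}\,s^{13/10}\le s^{9/7}/8.$$

So the cycle was a success, a contradiction. □

**Theorem 3.10.** *Let Assumption 2.3 hold, let $r\ge n-\dim X_f$ and $\sigma>0$. Either the combined method evaluates a minimizer, or the points $z_i$ of its last run converge to some $\hat x\in X_f$ and, for all large $i$,*

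$$\|\nabla f(z_{i+3})\|\le\|\nabla f(z_i)\|^2\quad\text{and}\quad\|z_{i+3}-\hat x\|\le\|z_i-\hat x\|^2,$$

*where the passage from $z_i$ to $z_{i+3}$ takes at most $18(r+1)$ evaluations. In particular, for small $\epsilon$ a point with $\|\nabla f\|\le\epsilon$ is found within*

$$C+18(r+1)\log_2\log(1/\epsilon)$$

*evaluations, where $C$ does not depend on $\epsilon$. The global bound of Theorem 3.1 remains valid.*

*Proof.* By Lemma 3.9, eventually each cycle is a success. It takes at most $3(r+1)$ iterations of (3.1), with two evaluations each. Three successes give $s_{i+3}\le s_i^{(9/7)^3}$, and $(9/7)^3>2$. The estimate for the distances follows because $s_i/L\le\|z_i-\hat x\|\le\frac43s_i\log(1/s_i)$. Theorem 3.1 was proven for arbitrary points $x_k'$. □

**Remark 3.11.** If $f$ is a convex quadratic spline, the left side of (2.3) vanishes near $\hat x$, and an exact minimizer can be computed from $z_i$ for all large $i$. Generate points $y_j$ as in a cycle, but with $2t$ in place of $t$, with $\eta=0$, and without the three tests. Then $(\hat x,f_{min})\in Q_j$ for all $j$. If $y_j\notin X_f$, then $e_j(y_j,\ell_j)<0$, so the new equation lowers the dimension of the solution set of the previous ones in $\mathbb R^{n+1}$. A minimizer is therefore found within $n+2$ evaluations.

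### 3.5. Linearly constrained optimization problems.

Applied to the dual of (1.3), the results above give rates for the primal variables $y(x):=\nabla h^*(A^Tx)$.

**Corollary 3.12.** *Let the set of dual solutions of (1.3) be $(r,\rho,R)$-thick, for instance as in Lemma 2.5 or Example 2.6. Run (3.1) with $\sigma=\rho/2$. After at most*

$$1+6\omega^2+3r\log^+\frac{\rho\|A\|}{\alpha\epsilon}$$

*iterations, the best evaluated point $x$ satisfies $\|y(x)-\hat y\|\le\epsilon$.*

*Proof.* Let $\delta=\min\{\rho,\alpha\epsilon/\|A\|\}$. By Lemma 2.2 (b) we have $f\le f_{min}+\alpha\epsilon^2/2$ on $E_\delta$, and by Theorem 3.1 this level is reached within the stated number of iterations. For $\hat x\in X_f$, the Lipschitz continuity of $\nabla h^*$ with constant $1/\alpha$ gives

$$f(x)-f_{min}=h^*(A^Tx)-h^*(A^T\hat x)-\langle\hat y,A^T(x-\hat x)\rangle\ge\frac\alpha2\|y(x)-\hat y\|^2.\qquad\square$$

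Each evaluation needs one product with $A$ and one with $A^T$. In contrast to [23, Theorem 2.12], no calmness of $\partial h$ is required. For Basis Pursuit and nuclear norm minimization under (2.4), the factor in front of the logarithm can be taken as $3s$ and $3q(m_1+m_2-q)$, respectively. Theorem 3.10 then applies to both problems with the same $r$, whether or not the dual iterates converge to a strictly complementary solution.

## 4. Conclusions.

If a convex function attains its minimum on a disc of codimension $r$, then $r$ replaces the number of variables in the complexity of its minimization. The price is the additive term $R^2/\rho^2$, and in high dimension neither term can be avoided by a deterministic method. For restricted strongly convex functions with a Lipschitz-continuous, strongly semismooth gradient, the codimension also bounds, up to an absolute factor, the number of evaluations that eventually square the error.

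Two questions remain. Our explicit variable metric method needs a factor $O(r+\omega)$ more evaluations per digit than the centroid method, and we do not know whether an update of similar cost attains the optimal bound. We also have no dimension-free estimate for the beginning of the quadratic phase.
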